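\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{conj}{Conjecture}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{The exact order of the error in the spectral radius approximation for directed Chung-Lu random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral radius of a directed Chung-Lu random graph is commonly approximated by $\lambda=\mathbf a\cdot\mathbf b/S$, and Burstein gave conditions under which the ratio of the two tends to one in probability. We determine how far such results can be sharpened. Suppose that $\lambda$ stays above a constant greater than one, and that the largest edge probability satisfies $\pmax\le 1/2$ and $\pmax/\lambda\to0$. For every such expected degree sequence we give an explicit number $\delta$ such that the relative error is $O(\delta)$ in probability, and is at least $c\delta$ with probability at least $c$, for a constant $c>0$. For power law degrees with exponent $\gamma>3$ the rate changes at $\gamma=4$. We also show that for fixed $t>\Lambda>1$ and $\lambda\le\Lambda$, the spectral radius reaches $t$ with probability $O(\pmax^{\lceil t(t-1)\rceil})$, and that this exponent is optimal. Consequently, for independent realizations on $N$ nodes with $\pmax=O(1/N)$ and $\lambda\to\lambda_*>1$, the almost sure convergence conjectured by Burstein holds for all degree sequences exactly when $\lambda_*$ is at least the golden ratio.
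\end{abstract}

\section{Introduction}
The spectral radius of a network governs thresholds for processes such as the spread of an infection \cite{GMT}. Often only the degrees of the network are known, and the spectral radius is then estimated by a formula of Restrepo, Ott and Hunt \cite{ROH}. To use this estimate near a threshold, one needs to know the size of its error for the degrees at hand. We study this question in the following model.

\begin{defn}[Directed Chung-Lu Model]
Let $\mathbf a,\mathbf b\in[0,\infty)^N$ have the same sum $S>0$, and suppose that $p_{ij}=b_ia_j/S\le1$ for all $i,j$. The random graph $G$ contains each edge $(i,j)$, loops included, independently with probability $p_{ij}$. We write $A$ for its adjacency matrix, $\rho=\rho(A)$ for the spectral radius, and
\[
\lambda=\frac{\mathbf a\cdot\mathbf b}{S},\qquad \pmax=\max_{i,j}p_{ij},\qquad \pi_i=\frac{a_ib_i}{\mathbf a\cdot\mathbf b}=\frac{p_{ii}}{\lambda}.
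\]
\end{defn}

Burstein \cite{Bur} showed that $\rho/\lambda\to1$ in probability in two regimes. In the first, $\lambda\gg\log N$, and his bound on the relative error is roughly $(\log N)/\lambda$. In the second, $\lambda>1$ may stay bounded and $\pmax=O(N^{-\tau})$ for some $\tau>0$. He observed that simulations are far more concentrated than his bounds, and he asked when the following statement is true.

\begin{conj}[\cite{Bur}]\label{conj}
If $S\to\infty$ along a sequence of realizations, then $\rho/\lambda\to1$ almost surely.
\end{conj}

Later work has located the leading eigenvalue of sparse directed graphs \cite{BBK}, including at bounded mean degree when all edge probabilities are $O(1/N)$ \cite{BCN,Cos,CS}. The closest result on the size of the error is due to Hazra and Passuello \cite{HP}. They prove Gaussian fluctuations of relative size $(N\lambda)^{-1/2}$, assuming among other things that all expected degrees are comparable and that $\log^{8+\epsilon}N\ll\lambda\ll N$. They list bounded mean degree and power law degrees as open directions. For undirected graphs see \cite{DGHHM}.

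We find the order of the error with no assumption on the shape of the degree sequence. It is given by the following quantity.

\begin{defn}[Error Scale]\label{def:scale}
Let $\lambda>1$. For nodes $i,j$ and $u>0$ put
\[
\xi_\ell(i,j)=\frac{p_{ji}}{\lambda^{\ell+1}},\qquad
L_u(i,j)=\sum_{\ell\ge1}\min\Big\{1,\frac{\xi_\ell(i,j)}{u}\Big\},
\]
\[
\Phi(u)=\min_{U\subseteq[N]}\Big\{\pi(U^c)+\sum_{i,j\in U}\pi_i\pi_jL_u(i,j)\Big\}.
\]
The function $\Phi$ is positive, continuous and nonincreasing. The \textbf{error scale} $\delta$ is the unique solution of $\Phi(\delta)=\delta$.
\end{defn}

When $\lambda$ lies in a compact subset of $(1,\infty)$, we have $L_u(i,j)\asymp\log(1+p_{ji}/u)$. In general, the choice $U=[N]$ gives
\begin{equation}\label{eq:sigma}
\delta^2\le\sigma^2:=\frac{\sum_{i,j}\pi_i\pi_jp_{ij}}{\lambda(\lambda-1)}\le\frac{\pmax}{\lambda(\lambda-1)}.
\end{equation}
The scale $\sigma$ is the one suggested by the variance of the first order perturbation of $\E A$. We will see that $\delta$ can be smaller than $\sigma$ by a power of $N$.

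Our strategy is as follows. Give a walk of length $\ell$ from $i$ to $j$ the weight $\xi_\ell(i,j)$. Taking the $r$th root of a walk count, as in \cite{Bur}, costs an error of order $(\log N)/r$. We instead compare the weighted counts at two lengths, which recovers $\rho/\lambda$ to within $o(\delta)$. Walks of weight below $\delta$ are handled by a second moment. Walks of much greater weight are usually absent, and their absence pulls $\rho$ below $\lambda$. For the lower bound we observe that the weighted count is essentially the likelihood ratio for planting one random walk in $G$. Any test that detects the planted walk therefore forces the count away from its mean.

The results are organized as follows.
\begin{itemize}
\item Section 2 develops the calculus of weighted walks and the basic properties of $\delta$.
\item In Section 3 we assume that $\lambda\ge1+\eta$ for a fixed $\eta>0$ and that $\pmax/\lambda\to0$. Theorem \ref{thm:upper} shows that $\rho/\lambda-1=O(\delta)$ in probability.
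\item In Section 4 we assume in addition that $\pmax\le1/2$. Theorem \ref{thm:lower}, our main result, shows that $\rho\le(1-c\delta)\lambda$ with asymptotic probability at least $c=c(\eta)>0$. So the order in Theorem \ref{thm:upper} cannot be improved for \emph{any} degree sequence in this range.
\item Section 5 turns from the size of the error to the probability of a large one. For fixed $t>\Lambda>1$ and $\lambda\le\Lambda$, Theorem \ref{thm:tail} gives $\Pr(\rho\ge t)=O(\pmax^{\lceil t(t-1)\rceil})$, with matching examples.
\item Section 6 evaluates $\delta$ for power laws. It also settles Conjecture \ref{conj} for independent realizations with $\pmax=O(N^{-\tau})$, $0<\tau\le1$, and $\lambda\to\lambda_*\in(1,\infty)$. The conjecture holds for all such degree sequences if and only if $\lambda_*(\lambda_*-1)\ge\lfloor1/\tau\rfloor$.
\end{itemize}
We do not identify limit laws, and we do not treat the partitioned model of \cite{Bur}.

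\section{Weighted Walks and the Error Scale}
Nodes with $\pi_i=0$ lie on no cycle, and we ignore them throughout. A \emph{walk} of length $r$ is a sequence of nodes $\omega=(i_0,\dots,i_r)$. Its nodes and edges form a graph $H(\omega)$, and it is \emph{present}, written $\omega\subset G$, if all these edges lie in $G$. It is a \emph{trail} if no edge is used twice, and a \emph{path} if no node is used twice. Its \emph{segments} are the walks $(i_s,\dots,i_{s'})$ with $s<s'$. Cycles are always simple. Define
\[
p(\omega)=\prod_{s=1}^rp_{i_{s-1}i_s},\qquad \pi(\omega)=\prod_{s=0}^r\pi_{i_s},\qquad \xi(\omega)=\xi_r(i_0,i_r).
\]
We call $\xi(\omega)$ the \emph{weight} of $\omega$. Since $(p_{ij})$ has rank one,
\begin{equation}\label{eq:key}
p(\omega)\xi(\omega)=\pi(\omega).
\end{equation}

We will decompose walks in two ways. First, suppose that some steps of $\omega$ are marked. A maximal run of marked steps is a \emph{block}. Different blocks occupy disjoint sets of positions in $\{0,\dots,r\}$, and the remaining positions are \emph{free}. Applying (\ref{eq:key}) to $\omega$ and to each block gives a form of \cite[Lemma 3]{Bur}:
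\begin{equation}\label{eq:blocks}
\xi(\omega)\prod_{\text{unmarked steps }s}p_{i_{s-1}i_s}=\prod_{s\text{ free}}\pi_{i_s}\prod_{\text{blocks }\beta}\xi(\beta).
\end{equation}

Second, call a step \emph{repeated} if its edge has been used before, and \emph{closing} if it is not repeated but enters a node already visited. The number of closing steps is $|E(H(\omega))|-|V(H(\omega))|+1$. A walk that ends with its $m$th closing step consists of $m$ \emph{ears} separated by $m-1$ \emph{runs}. The $j$th ear starts at a node $v_j$, passes through zero or more unvisited nodes, called \emph{inner} nodes, and ends with the $j$th closing step at a node $u_j$. The $j$th run leads from $u_j$ to $v_{j+1}$ by $\ell_j\ge0$ repeated steps. For such a walk,
\begin{equation}\label{eq:ears}
\Pr(\omega\subset G)=\prod_{j=1}^mp_{v_ju_j}\prod_{i\text{ inner}}p_{ii}.
\end{equation}
The first product is unchanged if the $v$'s are matched with the $u$'s in any other way.

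In Sections 2--4 and in the Appendix we work along a sequence of models with
\begin{equation}\label{eq:H}
\lambda\ge1+\eta,\qquad \pmax/\lambda\to0,
\end{equation}
where $\eta>0$ is fixed. Inequalities are claimed for all sufficiently late terms, and the positive constants $c,C$ depend only on $\eta$. The symbols $O_P$ and $o_P$ denote bounds in probability. To prove a limiting statement we may pass to a subsequence, and so assume that either $\lambda\to\infty$, or $\lambda$ converges and $\pmax\to0$.

By (\ref{eq:sigma}) we have $\delta\to0$ and $\lambda\delta\le C$. Put $\ell_*=\log_\lambda(1/\delta)$ and $r_0=\lceil8\ell_*\rceil$. Then $\ell_*\ge1/2$, so
\begin{equation}\label{eq:r0}
\delta^{-8}\le\lambda^{r_0}\le\delta^{-10},\qquad 4\le r_0\le C\log(1/\delta).
\end{equation}
Write $L=L_\delta$ and fix a minimizing set $U$, so that
\begin{equation}\label{eq:U}
\pi(U^c)+\sum_{i,j\in U}\pi_i\pi_jL(i,j)=\delta.
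\end{equation}
Let $I,J,I_0,I_1,\dots$ be independent nodes with law $\pi$, independent of $G$, and let $\chi=\Pr(I=J)=\sum_i\pi_i^2$.

\begin{lem}\label{lem:basic}
We have
\begin{enumerate}
\item[(i)] $\E\min\{\delta,\xi_1(I,J)\}\le2\delta^2$;
\item[(ii)] $\Pr(\xi_1(I,I)\ge u)\le2\delta/\sqrt u$ for $0<u\le\delta$;
\item[(iii)] $\E\min\{\delta,\xi_1(I,I)\}\le4\delta\min\{\sqrt\delta,1/\lambda\}$;
\item[(iv)] $\chi\le C\delta/r_0$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), bound $\min\{1,\xi_1/\delta\}$ by $L$ on $U\times U$ and by $1$ elsewhere, and use (\ref{eq:U}). For (ii), note that $\xi_1(i,j)\xi_1(j,i)=\xi_1(i,i)\xi_1(j,j)$. Hence
\[
\Pr(\xi_1(I,I)\ge u)^2\le2\Pr(\xi_1(I,J)\ge u)\le4\delta^2/u.
\]
Since $\xi_1\le\lambda^{-2}$, integrating (ii) over $u\le\min\{\delta,\lambda^{-2}\}$ gives (iii).

For (iv), let $k\ge1$ be an integer and recall that $\xi_\ell(i,i)=\pi_i\lambda^{-\ell}$. Nodes outside $U$ contribute at most $\delta^2$ to $\chi$. Nodes of $U$ with $\pi_i\ge\lambda^k\delta$ have $L(i,i)\ge k$, so they contribute at most $\delta/k$. All other nodes satisfy $\pi_i\le\lambda^k\min\{\delta,\xi_1(i,i)\}$. By (iii),
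\[
\chi\le\delta^2+\delta/k+4\lambda^k\delta\min\{\sqrt\delta,1/\lambda\}.
\]
If $\ell_*<4$, take $k=1$ to get $\chi\le6\delta$. Otherwise take $k=\lfloor\ell_*/4\rfloor$ to get $\chi\le\delta^2+8\delta/\ell_*+4\delta^{5/4}$. Each bound is at most $C\delta/r_0$.
\end{proof}

Next we show that walks much heavier than $\delta$ are unlikely to appear. For $K\ge1$, let $\mathcal G_K$ be the event that every present walk of positive length has weight at most $K\delta$.

\begin{lem}\label{lem:heavy}
$\Pr(\mathcal G_K)\ge1-2/K$.
\end{lem}
\begin{proof}
Call a walk of positive length \emph{heavy} if its weight exceeds $K\delta$, and \emph{minimal} if it is heavy but none of its proper segments is. A shortest present heavy walk is minimal. It is also a trail, because cutting out the part between two uses of an edge increases the weight. By (\ref{eq:key}), a heavy trail $\omega$ is present with probability at most $\pi(\omega)/(K\delta)$.

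No minimal walk is a prefix of another, so the sum of $\pi(\omega)$ over minimal walks starting at $i$ is at most $\pi_i$. The same holds for those ending at $i$. The sum over heavy walks from $i$ to $j$ is at most $\pi_i\pi_jL(i,j)$. We use the first two bounds when an endpoint is outside $U$, and the third otherwise. By (\ref{eq:U}), the sum of $\pi(\omega)$ over all minimal walks is at most $2\delta$.
\end{proof}

We also need the standard fact that short cycles are disjoint in a sparse graph.

\begin{lem}\label{lem:cycles}
Suppose that $\lambda$ is bounded and $q$ is fixed. The expected number of pairs of distinct cycles in $G$ that have length at most $q$ and share a node is $O(\pmax)$. If there is no such pair, every present closed walk of length at most $q$ winds around a single cycle, which is determined by its first node.
\end{lem}
\begin{proof}
The expected number of choices for the first cycle $\Gamma$ is bounded. The edges of the second cycle that are not in $\Gamma$ split into between $1$ and $q$ trails, each with its ends on $\Gamma$ and its other nodes off $\Gamma$. These trails determine the second cycle up to boundedly many choices. The sum of $p(\omega)$ over walks of length $\ell$ from $v$ to $u$ is $p_{vu}\lambda^{\ell-1}=O(\pmax)$, which proves the first claim. The second follows by decomposing a closed walk into cycles.
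\end{proof}

\section{Spectral Concentration Bounds, $\pmax/\lambda\to0$}
Let $Z_r$ be the total weight of the present walks of length $r$, and let $X_r$ be the total weight of the present trails of length $r$. Thus
\[
Z_r=\frac{\mathbf a^TA^r\mathbf b}{S\lambda^{r+1}},\qquad \E X_r\le1,
\]
where the inequality comes from (\ref{eq:key}). The following lemma, proved in the Appendix, connects these counts to the spectral radius.

\begin{lem}\label{lem:gap}
There is a random number $\kappa$ such that
\[
\sup_{r\ge0}\lambda^{r/4}\,\big|Z_r-\kappa(\rho/\lambda)^r\big|=O_P(1).
\]
\end{lem}

Our next task is to discard the walks that repeat an edge. The first two steps of the proof are in the spirit of \cite[Section 3]{Bur}, with $\delta$ taking over the role of $\pmax$.

\begin{lem}\label{lem:trails}
Let $M$ be a fixed positive integer and $r=Mr_0$. Then $Z_r-X_r=o_P(\delta)$.
\end{lem}
\begin{proof}
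By Lemma \ref{lem:heavy} it suffices to work on $\mathcal G_K$ for an arbitrary fixed $K$. Put $m=20M+3$.

\textbf{Step 1.} We claim that, apart from an event of probability $o(1)$, every present walk of length at most $r$ has fewer than $m$ closing steps.

A shortest counterexample ends with its $m$th closing step. It also returns to its first node $v_1$, since otherwise its first step could be deleted. So $v_1=u_{j_0}$ for some $j_0$. If $\ell_j\ge1$, the $j$th run has weight at most $K\delta$. If $\ell_j=0$, its weight is $\pi_{u_j}\le\sqrt\chi$. In both cases
\begin{equation}\label{eq:run}
p_{v_{j+1}u_j}\le C\sqrt\delta\,\lambda^{\ell_j+1}\qquad(j<m).
\end{equation}
In (\ref{eq:ears}), match $v_1$ with $u_{j_0}$, and match $v_{j+1}$ with $u_j$ for all $j<m$ other than $j_0$. Bound the leftover factor, if there is one, by $1$. Ears satisfying (\ref{eq:run}) are then present with probability at most
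\[
(C\sqrt\delta)^{m-2}\,p_{v_1v_1}\prod_{i\text{ inner}}p_{ii}\prod_{j<m}\lambda^{\ell_j+1}.
\]
Fix the lengths of the ears and runs, and fix which earlier nodes are the $u_j$ and $v_j$. There are at most $(r+1)^{4m}$ ways to do so. Summing over $v_1$ and the inner nodes gives a factor $\lambda$ for each, and the total power of $\lambda$ is then the length of the walk. By (\ref{eq:r0}), the union bound is at most
\[
(r+1)^{4m}\delta^{-10M}(C\sqrt\delta)^{20M+1}=o(1).
\]

\textbf{Step 2.} We claim that, apart from another event of probability $o(1)$, for every present walk $\omega$ of length $r$ the graph $H=H(\omega)$ contains at most $Q=\delta^{-1/4}$ walks of length at most $r$.

At most one node of $H$ has out-degree zero, so by Step 1 the out-degrees satisfy $\sum_v(d^+_v-1)_+<m$. Thus they are at most $m$, and fewer than $m$ nodes \emph{branch}, meaning that they have out-degree above one. If $\lambda\to\infty$, the number of walks is at most $(r+1)^2m^r=\delta^{-o(1)}$.

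If $\lambda$ is bounded, apply Lemma \ref{lem:cycles} with a large constant $q$. Consider a walk in $H$ with a given start and a given length at most $q$. It is forced until it reaches a branching node. The time of its last visit to that node determines it up to that time. It then has at most $m$ ways to leave, and it never returns. So there are at most $((q+1)m)^m$ such walks. The number of walks of length at most $r$ is therefore at most $(r+1)^2((q+1)m)^{m\lceil r/q\rceil}$. By (\ref{eq:r0}) this is at most $Q$ when $q$ is large enough.

\textbf{Step 3.} Call a walk $\omega$ of length $r$ \emph{admissible} if it is not a trail, all its segments have weight at most $K\delta$, and $H(\omega)$ satisfies the bound of Step 2. By Markov's inequality it remains to show that the sum of $\xi(\omega)\Pr(\omega\subset G)$ over admissible walks is $o(\delta)$.

Mark the repeated steps, so that each term is given by (\ref{eq:blocks}). Given the nodes that precede a block, there are at most $rQ$ admissible choices for the block. Indeed, its first node has appeared before, and the block is a walk in the graph formed by the earlier steps. Hence summing over everything after the first block gives a factor of at most $(1+rQK\delta)^r\le2$.

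Both endpoints of the first block occur at positions $s,s'$ before the block, and all such positions are free. The weight of the block is at most $K\min\{\delta,\xi_1(i_s,i_{s'})\}$. We sum over the position of the block, the choice of the block, the pair $s,s'$ and the earlier nodes. Using Lemma \ref{lem:basic}(i) when $s\ne s'$ and Lemma \ref{lem:basic}(iii) when $s=s'$, we obtain at most
\[
2\cdot r\cdot rQ\cdot r^2\cdot4K\delta^{3/2}=o(\delta).\qedhere
\]
\end{proof}

We can now estimate the trail count by a truncated second moment.

\begin{lem}\label{lem:moment}
For fixed $M$ and $r=Mr_0$,
\[
\|(1-X_r)_+\|_2\le CMr\delta\qquad\text{and}\qquad\E|X_r-1|\le CMr\delta.
\]
\end{lem}
\begin{proof}
Call a walk of length $r$ \emph{good} if it is a path, its nodes lie in $U$, and its segments have weight at most $\delta$. Let $X'\le X_r$ be the total weight of the present good walks. By (\ref{eq:key}), $\E X'$ is the probability that $(I_0,\dots,I_r)$ is good. A union bound, (\ref{eq:U}) and Lemma \ref{lem:basic}(iv) give
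\[
0\le1-\E X'\le(r+1)\delta+r^2\chi\le CMr\delta.
\]

For good $\omega$, let $\Sigma(\omega)\le r^2\delta$ be the total weight of its segments. If a good walk $\omega'$ shares an edge with $\omega$, mark the shared steps of $\omega'$. Each block is a segment of $\omega$, because $\omega$ is a path, and it has at most $r$ possible positions in $\omega'$. By (\ref{eq:blocks}), and since $r^3\delta\to0$,
\[
\operatorname{Var}X'\le\sum_{\omega\text{ good}}\pi(\omega)\sum_{j\ge1}(r\Sigma(\omega))^j\le2r\sum_{\omega\text{ good}}\pi(\omega)\Sigma(\omega).
\]
The last sum is at most $r\sum_{i,j\in U}\pi_i\pi_j\sum_{\ell\ge1}\min\{\delta,\xi_\ell(i,j)\}\le r\delta^2$. So $\|1-X'\|_2\le CMr\delta$, which gives the first claim. Since $\E X_r\le1$, we have $\E|X_r-1|\le2\E(1-X_r)_+$, which gives the second.
\end{proof}

\begin{thm}\label{thm:upper}
Suppose that $\lambda\ge1+\eta$ and $\pmax/\lambda\to0$. There is $C=C(\eta)$ such that for every $K\ge1$,
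\[
\limsup\Pr\Big(\Big|\frac{\rho(A)}{\lambda}-1\Big|>K\delta\Big)\le\frac CK.
\]
\end{thm}
\begin{proof}
Fix $M\ge2$ and let $r=Mr_0$. Lemmas \ref{lem:gap} and \ref{lem:trails}, together with $\lambda^{-r_0/4}\le\delta^2$, give
\[
\kappa(\rho/\lambda)^{r_0}=X_{r_0}+o_P(\delta),\qquad\kappa(\rho/\lambda)^{r}=X_{r}+o_P(\delta).
\]
By Lemma \ref{lem:moment}, both right hand sides are $1+O_P(r\delta)$. Divide the two equations and take logarithms. Since $r^2\delta^2=o(\delta)$, we get
\begin{equation}\label{eq:rep}
\frac\rho\lambda-1=\frac{X_r-X_{r_0}}{r-r_0}+o_P(\delta).
\end{equation}
Now take $M=2$ and apply Lemma \ref{lem:moment} and Markov's inequality.
\end{proof}

\section{A Matching Lower Bound when $\pmax\le1/2$}
Again let $r=Mr_0$ with $M$ fixed. We will show that $\E(1-X_r)_+\ge cr\delta$, where it is essential that $c$ does not depend on $M$.

Let $\Omega=(I_0,\dots,I_r)$, and let $G\cup\Omega$ be the graph $G$ with the edges of $\Omega$ added. For any function $g$ from graphs to $[0,1]$, (\ref{eq:key}) gives
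\[
\E[X_r\,g(G)]=\sum_{\text{trails }\omega}\pi(\omega)\,\E g(G\cup\omega)\le\E g(G\cup\Omega).
\]
It follows that
\begin{equation}\label{eq:plant}
\E(1-X_r)_+\ge\E[g(G)-g(G\cup\Omega)].
\end{equation}
This change of measure is analogous to the spine construction of Lyons, Pemantle and Peres for branching processes \cite{LPP}. To measure how visible the planted walk is, define
\[
h_1(i,j)=\min\{1,\xi_1(i,j)/\delta\},\qquad h_\ell(i,j)=\mathbf 1\{\xi_\ell(i,j)>4\delta\}\quad(\ell\ge2),
\]
\[
V=\sum_{0\le s<s'\le r}h_{s'-s}(I_s,I_{s'}).
\]

\begin{lem}\label{lem:tests}
If $\pmax\le1/2$, then $\E\min\{1,V\}\le30\,\E(1-X_r)_++o(\delta)$.
\end{lem}
\begin{proof}
We use two tests in (\ref{eq:plant}). Neither of them increases when edges are added.

\textbf{Test 1.} Let $g$ be the indicator of $\mathcal G_4$. By Lemma \ref{lem:heavy} and independence,
\begin{equation}\label{eq:test1}
\E(1-X_r)_+\ge\tfrac12\Pr(\Omega\text{ has a segment of weight above }4\delta).
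\end{equation}

\textbf{Test 2.} Let $T=\sum_{i,j}h_1(i,j)(A_{ij}-p_{ij})$. Since $h_1(i,j)p_{ij}\le\pi_i\pi_j/\delta$, Lemma \ref{lem:basic}(i) gives $\E T^2\le\E h_1(I,J)/\delta\le2$. Hence $\Pr(|T|>3)\le2/9$. Let $g=\varphi(T)$, where $\varphi$ equals $1$ on $(-\infty,-3]$, equals $0$ on $[4,\infty)$, and is linear in between.

Fix a trail $\omega$, and let $y(\omega)$ be the sum of $h_1$ over its edges. Adding $\omega$ to $G$ raises $T$ by an amount $\Delta\in[0,y(\omega)]$. Since $\pmax\le1/2$, we have $\E\Delta\ge y(\omega)/2$. By concavity, $\E\min\{1,\Delta\}\ge\frac12\min\{1,y(\omega)\}$. Therefore
\begin{align*}
\E[g(G)-g(G\cup\omega)]&\ge\tfrac17\,\E\big[\min\{1,\Delta\}\mathbf 1\{|T|\le3\}\big]\\
&\ge\tfrac17\big(\tfrac12-\tfrac29\big)\min\{1,y(\omega)\}\ge\tfrac1{28}\min\{1,y(\omega)\}.
\end{align*}
The probability that $\Omega$ is not a trail is at most $r^2\chi^2+r\sum_i\pi_i^3\le r^2\chi^2+r\chi^{3/2}=o(\delta)$. Averaging over $\Omega$ gives
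\begin{equation}\label{eq:test2}
\E\min\Big\{1,\sum_{s=1}^rh_1(I_{s-1},I_s)\Big\}\le28\,\E(1-X_r)_++o(\delta).
\end{equation}
The sum in (\ref{eq:test2}) equals $V$ unless the event in (\ref{eq:test1}) occurs, and the lemma follows.
\end{proof}

The terms of $V$ can cluster, since one extreme node may make many of them large at once. The set $U$ in Definition \ref{def:scale} accounts for this effect, as the next proof shows.

\begin{lem}\label{lem:visible}
$\E\min\{1,V\}\ge cr\delta$.
\end{lem}
\begin{proof}
Put $h=\sum_\ell h_\ell$. Since $\xi_\ell\le\lambda^{-\ell-1}$, we have $h_\ell=0$ for $\ell>r/2$, and so $h\le r/2$. The terms of $L$ with $\xi_\ell>4\delta$ add up to at most $h$. The others are bounded by a geometric series with ratio $1/\lambda$ and first term at most $4h_1$. Thus $L\le Ch$.

To damp the clusters, define
\[
f^+(i)=1+\E h(i,J),\qquad f^-(j)=1+\E h(I,j),\qquad\tilde h_\ell(i,j)=\frac{h_\ell(i,j)}{f^+(i)f^-(j)}.
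\]
Form $\tilde h$ and $\tilde V\le V$ from the $\tilde h_\ell$ as before, and put $\nu=\E\tilde h(I,J)$. Then $\E\tilde V\ge r\nu/2$. For every node $i$, both $\E\tilde h(i,J)$ and $\E\tilde h(J,i)$ are at most $1$. So, given $I_s$ and $I_{s'}$, the terms of $\tilde V$ that use exactly one of the indices $s,s'$ have total expectation at most $4$. Terms with disjoint indices are independent, and each term is at most $1$. Hence $\E\tilde V^2\le(\E\tilde V)^2+5\E\tilde V$. By the Cauchy-Schwarz inequality,
\[
\E\min\{1,V\}\ge\E\frac{\tilde V}{1+\tilde V}\ge\frac{(\E\tilde V)^2}{\E[\tilde V(1+\tilde V)]}\ge\frac{\E\tilde V}{6+\E\tilde V}.
\]
Since $r\delta\to0$, it suffices to prove that $\nu\ge c\delta$. Let $B^\pm=\{i:f^\pm(i)>2\}$.

\textbf{Case 1:} $\pi(B^+)>1/r$ or $\pi(B^-)>1/r$. Then $\E h(I,J)\ge1/r$. As $f^\pm\le r$, we get $\nu\ge r^{-3}\ge\delta$.

\textbf{Case 2:} both masses are at most $1/r$. For $i\in B^+$,
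\[
\E\big[h(i,J)\mathbf 1\{J\notin B^-\}\big]\ge f^+(i)-\tfrac32\ge\tfrac14f^+(i),
\]
so $\E\tilde h(i,J)\ge1/8$. Thus $\pi(B^+)\le8\nu$, and in the same way $\pi(B^-)\le8\nu$. For pairs of nodes outside $B^+\cup B^-$ we have $L\le Ch\le4C\tilde h$. Using the complement of $B^+\cup B^-$ in Definition \ref{def:scale} gives $\delta=\Phi(\delta)\le16\nu+4C\nu$.
\end{proof}

\begin{thm}\label{thm:lower}
Suppose that $\lambda\ge1+\eta$, $\pmax\le1/2$ and $\pmax/\lambda\to0$. There is $c=c(\eta)>0$ such that
\[
\liminf\Pr\big(\rho(A)\le(1-c\delta)\lambda\big)\ge c.
\]
\end{thm}
\begin{proof}
Lemmas \ref{lem:tests} and \ref{lem:visible} give $\E(1-X_r)_+\ge c_1r\delta$, with $c_1$ depending only on $\eta$. Lemma \ref{lem:moment} gives $\E(1-X_{r_0})_+\le Cr_0\delta$. So we can choose $M=M(\eta)\ge2$ such that
\[
\Theta=(1-X_r)_+-(1-X_{r_0})_+\quad\text{satisfies}\quad\E\Theta\ge c_1r\delta/2.
\]
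Lemma \ref{lem:moment} also gives $\|\Theta_+\|_2\le CMr\delta$. By the Cauchy-Schwarz inequality,
\[
\Pr(\Theta>c_1r\delta/4)\ge\Big(\frac{c_1}{4CM}\Big)^2.
\]
Whenever $\Theta>0$ we have $X_{r_0}-X_r\ge\Theta$. The theorem now follows from (\ref{eq:rep}).
\end{proof}

\begin{rem}
Some condition like $\pmax\le1/2$ is needed, since $\rho=\lambda$ when every $p_{ij}$ equals $1$.
\end{rem}

\section{Tail Bounds when $\pmax\to0$}
We now bound the probability that $\rho$ exceeds $\lambda$ by a constant. This section does not assume (\ref{eq:H}). For an integer $m\ge0$, let
\[
\phi_m=\frac{1+\sqrt{1+4m}}2,\qquad\text{so that}\qquad\phi_m^2=\phi_m+m.
\]
We begin with a directed counterpart of Hong's bound \cite{Hong}, proved by the usual row sum argument.

\begin{lem}\label{lem:hong}
Let $H$ be the adjacency matrix of a directed graph with all out-degrees positive and $|E|-|V|\le m$. Then $H^\ell\mathbf 1\le(m+1)\phi_m^\ell\mathbf 1$ entrywise for all $\ell\ge0$. In particular, $\rho(H)\le\phi_m$.
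\end{lem}
\begin{proof}
The numbers $d_v^+-1$ are nonnegative and add up to at most $m$. This gives the cases $\ell=0,1$. The $i$th entry of $(H^2-H)\mathbf 1$ is the sum of $d_v^+-1$ over the out-neighbors $v$ of $i$. Hence $H^2\mathbf 1\le H\mathbf 1+m\mathbf 1$. Multiply by $H^\ell$ and use induction.
\end{proof}

To obtain the exact exponent, we count walks up to a stopping time instead of fixing their length.

\begin{thm}\label{thm:tail}
Fix $t>\Lambda>1$ and let $k=\lceil t(t-1)\rceil$. Every directed Chung-Lu model with $\lambda\le\Lambda$ satisfies
\[
\Pr(\rho(A)\ge t)\le C(t,\Lambda)\,\pmax^{\,k}.
\]
Conversely, fix $d_0\ge1$ and suppose that $\mathbf a=\mathbf b$ has $n$ nonzero entries, all in $[1,d_0]$. Then $\pmax\asymp1/n$, and $\Pr(\rho(A)\ge t)\ge c(t,d_0)\,\pmax^{\,k}$ for all large $n$.
\end{thm}
\begin{proof}
The choice of $k$ means that $\phi_{k-1}<t\le\phi_k$. Suppose that $\rho\ge t$. Take a strongly connected component $G_0$ with spectral radius $\rho$, and let $x$ be its positive right Perron vector. By Lemma \ref{lem:hong}, $G_0$ has at least $k$ more edges than nodes.

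Consider Parry's Markov chain on $G_0$ \cite{Parry}, which follows an edge $(i,j)$ with probability $x_j/(\rho x_i)$. Start it at a node $v_1$ of $G_0$ that maximizes $a_ix_i$. The chain almost surely uses every edge of $G_0$, so it makes at least $k+1$ closing steps. Stop it at closing step number $k+1$. Summing over its possible trajectories gives
\[
1=\sum_\omega\rho^{-|\omega|}\frac{x_{u_{k+1}}}{x_{v_1}}\le\sum_\omega t^{-|\omega|}\frac{a_{v_1}}{a_{u_{k+1}}},
\]
where $|\omega|$ is the length. By Markov's inequality,
\begin{equation}\label{eq:kraft}
\Pr(\rho\ge t)\le\sum_\omega t^{-|\omega|}\frac{a_{v_1}}{a_{u_{k+1}}}\Pr(\omega\subset G),
\end{equation}
where the sum is now over all walks that end with closing step number $k+1$. In (\ref{eq:ears}) we have
\[
\frac{a_{v_1}}{a_{u_{k+1}}}\prod_{j=1}^{k+1}p_{v_ju_j}=p_{v_1v_1}\prod_{j=1}^kp_{v_{j+1}u_j}\le p_{v_1v_1}\,\pmax^{\,k}.
\]

Group the walks by their \emph{shape}, obtained by renaming the nodes in order of appearance. A shape with $s$ nodes has length $s+k+\sum_j\ell_j$. Summing over the names of its nodes shows that it contributes at most $\pmax^k(\Lambda/t)^s\prod_jt^{-\ell_j}$ to (\ref{eq:kraft}).

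For given $s$ there are at most $s^{2k+1}$ choices for the ear lengths and the nodes $u_j$. The $j$th run is a walk from $u_j$ in the graph formed by the first $j$ ears, and it determines $v_{j+1}$. That graph has positive out-degrees and $|E|-|V|=j-1\le k-1$. By Lemma \ref{lem:hong}, the sum of $t^{-\ell_j}$ over all choices of the run is at most $k/(1-\phi_{k-1}/t)$. Hence
\[
\Pr(\rho\ge t)\le\pmax^{\,k}\Big(\frac k{1-\phi_{k-1}/t}\Big)^k\sum_{s\ge1}s^{2k+1}\Big(\frac\Lambda t\Big)^s,
\]
which proves the upper bound.

For the converse, all edge probabilities among the $n$ nodes lie between $1/(d_0n)$ and $d_0^2/n$. Consider a center that has a loop and is joined in both directions to $k$ leaves. This graph has spectral radius $\phi_k\ge t$. Split the $n$ nodes into two halves. A given node of the first half is such a center, with leaves in the second half, with probability at least a constant times $n^{-1}\cdot(n\cdot n^{-2})^k=n^{-k-1}$. These events are independent for different centers. So one of them occurs with probability at least a constant times $n^{-k}$.
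\end{proof}

\section{Applications}
We first identify the best accuracy that any degree sequence allows.

\begin{cor}
Under (\ref{eq:H}), $\delta\ge(32N\lambda)^{-1/2}$ for all late terms. If all expected degrees are within a constant factor of one another, then $\delta\asymp(N\lambda)^{-1/2}$.
\end{cor}
\begin{proof}
We have $\Pr(\pi_I\ge1/(2N))\ge1/2$. Lemma \ref{lem:basic}(ii) with $u=\min\{\delta,1/(2N\lambda)\}$ therefore gives $u\le16\delta^2$. Since $\delta\to0$, this forces $u=1/(2N\lambda)$. For comparable degrees, $\pmax\asymp\lambda/N$, and (\ref{eq:sigma}) gives the matching bound.
\end{proof}

Two observations help in evaluating $\delta$. First, since $\Phi$ is nonincreasing, $\delta$ always lies between $u$ and $\Phi(u)$. Second, removing $i$ from $U$ costs $\pi_i$ and saves at most $\pi_i\E[L_u(i,J)+L_u(J,i)]$. If this expectation is at most $1$ for every $i$, then $\Phi(u)=\E L_u(I,J)$.

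\begin{cor}\label{cor:power}
Fix $\gamma>3$ and let $a_i=b_i=\lceil2(N/i)^{1/(\gamma-1)}\rceil$. Then Theorems \ref{thm:upper} and \ref{thm:lower} apply, with
\[
\delta\asymp\begin{cases}
N^{-1/2}&\text{if }\gamma>4,\\
N^{-1/2}\log N&\text{if }\gamma=4,\\
(N^{3-\gamma}\log N)^{1/(\gamma-2)}&\text{if }3<\gamma<4.
\end{cases}
\]
\end{cor}
\begin{proof}
Here $S\asymp N$, $2\le\lambda=O(1)$ and $\pmax\asymp N^{2/(\gamma-1)-1}\to0$. The probability that $2^k<a_I\le2^{k+1}$ is $O(2^{-(\gamma-3)k})$ for all $k\ge0$. It has exactly this order when $2\le2^k\le N^{1/(\gamma-1)}$.

Let $u$ be the claimed value and $v=Nu\ge N^{1/2}$. Fix $0<\theta<\min\{1,\gamma-3\}$. Then $\E a_J^\theta=O(1)$, so $\E L_u(i,J)=O((a_i/v)^\theta)\to0$ uniformly in $i$. Since $L_u$ is symmetric here, we obtain
\[
\Phi(u)=\E L_u(I,J)\asymp\sum_{k,k'}2^{-(\gamma-3)(k+k')}\log\big(1+2^{k+k'}/v\big),
\]
with $k,k'$ in the range above. For $\gamma>4$ the sum has order $1/v$. For $\gamma\le4$, $v$ is smaller than $N^{2/(\gamma-1)}$ by a power of $N$. So the number of pairs with $k+k'=n$, which is always at most $n$, has order $n$ for $2\le n\le\log_2v$. The sum then has order $(\log v)^2/v$ if $\gamma=4$, and $v^{3-\gamma}\log v$ if $\gamma<4$. In each case $\Phi(u)\asymp u$.
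\end{proof}

\begin{rem}
For $3<\gamma<4$, the scale in (\ref{eq:sigma}) is $\sigma\asymp N^{-3(\gamma-3)/(2\gamma-2)}$, which overstates the error by a power of $N$. At $\gamma=7/2$, for example, $\sigma\asymp N^{-3/10}$ while $\delta\asymp N^{-1/3}(\log N)^{2/3}$.
\end{rem}

\begin{rem}
The minimum over $U$ cannot be omitted from Definition \ref{def:scale}. On the nodes $0,1,\dots,n$, take the rank one matrix with $p_{00}=n^{-1/4}$, $p_{j0}=n^{-1/8}$, $p_{0j}=2n^{-9/8}$ and $p_{jk}=2/n$ for $j,k\ge1$. It is a Chung-Lu model with real expected degrees. Removing node $0$ shows that $\delta=O(n^{-1/4})$, while keeping all nodes would give a fixed point of order $n^{-1/4}\log n$.
\end{rem}

We end by returning to Conjecture \ref{conj}.

\begin{cor}\label{cor:as}
Fix $0<\tau\le1$ and $1<\lambda_*<\infty$. For $N\to\infty$, let $A_N$ be independent realizations of models on $N$ nodes with $\lambda\to\lambda_*$ and $\pmax=O(N^{-\tau})$. Put $m=\lfloor1/\tau\rfloor$.
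\begin{enumerate}
\item[(i)] If $\lambda_*\ge\phi_m$, then $\rho(A_N)\to\lambda_*$ almost surely.
\item[(ii)] If $\lambda_*<\phi_m$, there are such models, with bounded integer expected degrees and $S\to\infty$, for which $\limsup\rho(A_N)\ge\phi_m$ almost surely.
\end{enumerate}
\end{cor}
\begin{proof}
(i) Every $t>\lambda_*$ has $\lceil t(t-1)\rceil\ge m+1>1/\tau$. By Theorem \ref{thm:tail} and the Borel-Cantelli lemma, $\limsup\rho\le\lambda_*$ almost surely.

For the other direction we count cycles, as in \cite[Section 3]{Bur}. Let $Y$ be the number of cycles of length $r=\lceil\log^2N\rceil$. Since $r^2\chi\le r^2\pmax\to0$, its mean satisfies $\mu\ge\lambda^r/(2r)$. Janson's inequality \cite{Jan} states that $\Pr(Y\le\mu/2)\le\exp(-\mu^2/(8\bar\Delta))$. Here $\bar\Delta$ is the sum of $\Pr(\Gamma\cup\Gamma'\subset G)$ over ordered pairs of such cycles with a common edge, including the pairs $\Gamma=\Gamma'$.

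Fix $\Gamma$, and mark the shared steps of $\Gamma'\ne\Gamma$. As in (\ref{eq:blocks}), the other edges of $\Gamma'$ are present with probability $\lambda^r\prod_{s\text{ free}}\pi_{i_s}\prod_\beta\xi(\beta)$. Each block has weight at most $\pmax$, and there are at most $r^3$ choices for it and its position. So $\bar\Delta\le\mu(1+2r^3\pmax\lambda^r)$, and $\mu^2/\bar\Delta\ge N^{\tau/2}$ for large $N$. Almost surely, for all large $N$,
\[
\rho^r\ge\frac{\tr A^r}N\ge\frac{rY}N\ge\frac{\lambda^r}{4N}.
\]
Hence $\liminf\rho\ge\lambda_*$.

(ii) Give $\lceil N^\tau\rceil$ nodes expected degrees $a_i=b_i\in\{\lfloor\lambda_*\rfloor,\lfloor\lambda_*\rfloor+1\}$, in proportions that make $\lambda\to\lambda_*$. Give the other nodes expected degree zero. Theorem \ref{thm:tail} with $t=\phi_m$ shows that $\Pr(\rho\ge\phi_m)$ is at least a constant times $N^{-\tau m}\ge1/N$. The second Borel-Cantelli lemma finishes the proof.
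\end{proof}

For $\tau=1$ the threshold is the golden ratio $\phi_1=(1+\sqrt5)/2$. For example, let two thirds of the nodes have $a_i=b_i=1$ and the rest have $a_i=b_i=2$. Then $\rho\to3/2$ in probability, yet independent realizations almost surely have $\rho>1.6$ infinitely often.

\appendix
\section{Appendix}
We prove Lemma \ref{lem:gap} by the characteristic polynomial method of Bordenave, Chafa\"\i{} and Garc\'\i a-Zelada \cite{BCG}. Coste \cite{Cos} applied this method to Erd\H os-R\'enyi digraphs, and the limit $F_*$ below is the function that he found.

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Let $W=A-\mathbf b\mathbf a^T/S$, and put $F(z)=\det(\mathbf I-zA)$ and $D(z)=\det(\mathbf I-zW)$. The matrix determinant lemma gives, near $z=0$,
\[
\frac{D(z)}{F(z)}=1+\frac zS\,\mathbf a^T(\mathbf I-zA)^{-1}\mathbf b=1+\sum_{r\ge0}Z_r(\lambda z)^{r+1}.
\]
Let $R=\lambda^{-3/4}$. We claim that, with probability tending to one, $F$ has exactly one zero in $|z|\le R$, counted with multiplicity. We also claim that $\max_{|z|=R}|D|$ and $\max_{|z|=R}1/|F|$ are $O_P(1)$. Granting this, the zero is $1/\rho$ by the Perron-Frobenius theorem. The residue theorem, applied to $z^{-r-2}D/F$, then gives a number $\kappa$ independent of $r$ with
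\[
|Z_r-\kappa(\rho/\lambda)^r|\le(\lambda R)^{-r-1}\max_{|z|=R}|D/F|,
\]
which is the lemma.

To prove the claims, let $\theta=\lambda|z|^2<1$. Products of entries of $W$ over distinct edge sets are orthogonal, and $\E W_{ij}^2\le p_{ij}$. Let $D_B$ be the principal minor of $\mathbf I-zW$ obtained by deleting a set $B$ of nodes. Expanding it over families of disjoint cycles gives
\[
\E|D_B|^2=1+\E|D_B-1|^2\le\exp\Big(\sum_{\ell\ge1}\frac{\theta^\ell}\ell\Big)=\frac1{1-\theta}.
\]
Next, $F=D-\frac zS\mathbf a^T\operatorname{adj}(\mathbf I-zW)\mathbf b$. The expansion of cofactors over paths turns this into
\[
F=D-z\sum_ip_{ii}D_{\{i\}}-\sum_{\ell\ge1}\ \sum_{\text{paths }(i_0,\dots,i_\ell)}z^{\ell+1}p_{i_\ell i_0}\,D_{\{i_0,\dots,i_\ell\}}\prod_{s=1}^\ell W_{i_{s-1}i_s}.
\]
The terms of the double sum are orthogonal, since an edge set made of one path and some disjoint cycles determines the path. Its second moment is thus at most $\sum_{\ell\ge1}\theta^{\ell+1}/(1-\theta)$. We conclude that
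\begin{equation}\label{eq:F}
\|F(z)-(1-\lambda z)\|_2\le(1+\lambda|z|)\sqrt{\frac\theta{1-\theta}}+\frac\theta{1-\theta}.
\end{equation}

\textbf{Case 1:} $\lambda\to\infty$. On $|z|=2R$, both $\|D\|_2$ and the right hand side of (\ref{eq:F}) are bounded. By Cauchy's formula, $D$ and $F-(1-\lambda z)$ are $O_P(1)$ uniformly on $|z|\le R$. On $|z|=R$ we have $|1-\lambda z|\ge\lambda^{1/4}-1$. The claims follow from Rouch\'e's theorem.

\textbf{Case 2:} $\lambda\to\lambda_*\in(1,\infty)$ and $\pmax\to0$. By the second moment bounds, Cauchy's formula and Montel's theorem, $D$ and $F$ are tight as analytic functions on the disk $|z|<\lambda_*^{-1/2}$.

Let $Y_d$ be the number of cycles of length $d$. Since $\chi\to0$, we have $\E Y_d\to\lambda_*^d/d$. Lemma \ref{lem:cycles} shows that $\operatorname{Var}Y_d\le\E Y_d+o(1)$. It also shows that, for each fixed $\ell$, $\tr A^\ell=\sum_{d\mid\ell}dY_d$ with probability tending to one. Pass to a further subsequence along which $F$ and all the traces converge jointly in law, to $F_*$ and $(t_\ell)_{\ell\ge1}$. Fatou's lemma gives $\E|t_\ell-\lambda_*^\ell|\le2\ell\lambda_*^{\ell/2}$.

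The identity $F(z)=\exp(-\sum_\ell z^\ell\tr A^\ell/\ell)$ expresses each Taylor coefficient of $F$ as a polynomial in finitely many traces. It therefore passes to the limit, and
\[
F_*(z)=(1-\lambda_*z)\exp\Big(-\sum_{\ell\ge1}\frac{t_\ell-\lambda_*^\ell}\ell z^\ell\Big),
\]
where the series converges almost surely throughout the disk. So the only zero of $F_*$ in the disk is the simple zero at $1/\lambda_*$. Since $1/\lambda_*<\lambda_*^{-3/4}<\lambda_*^{-1/2}$, the claims follow from Hurwitz's theorem.
\end{proof}

\end{document}
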